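# Gravity and One Convex Pseudo-Measurement Close the Observability Gap of the $\mathrm{SE}_5(3)$ Embedding in Bias-Free Inertial Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global observers for aided inertial navigation are often obtained by treating the nine entries of the attitude matrix as free variables, as in the $\mathrm{SE}_5(3)$ embedding. The resulting linear system can be unobservable although the vehicle is observable. This paper removes that loss. We consider a bias-free Inertial Measurement Unit (IMU), constant nonzero gravity, and kinematic models with bounded coefficients whose outputs are linear in the embedded state. These include GPS, landmarks, bearings and single-axis readings. We add one pseudo-measurement to a Riccati observer: the projection of the attitude estimate onto the convex hull of $\mathrm{SO}(3)$. For every choice of positive gains, this observer is globally exponentially stable whenever *any* estimator with exponential convergence and finite noise gain exists. For the 15-state model, the necessary and sufficient condition is persistent excitation of a $5\times5$ matrix, against $4\times4$ for the linearization and $9\times9$ for the embedding alone. The result fails without gravity. For bounded motions, we also treat tilt-dependent sensors such as altimeters, and we reduce observability with arbitrary Lipschitz sensors to four parameters.

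## I. Introduction

An aided Inertial Navigation System (INS) propagates position, velocity and attitude from IMU data and corrects them with other sensors. Some of these deliver complete vectors, as GPS receivers and stereo cameras do. Others, such as monocular cameras and Pitot tubes, deliver only one or two components. Two questions arise for every sensor suite: which motions determine the state, and which observer recovers it from an arbitrary initial guess?

Filters based on linearization ask little of the motion, but their guarantees are local. This is the case for the invariant extended Kalman filter [2] and the Riccati observers of [3], [4]. Almost global results exist for particular configurations, including landmark bearings [5], position measurements [6] and certain families of scalar attitude measurements [7].

Benahmed, Berkane and Hamel [1] treat generic inertial-frame and body-frame outputs at once. Building on [5], [8], they embed the state in $\mathrm{SE}_5(3)$, where the main part of the error obeys a 15-dimensional linear equation. This larger system must be uniformly observable, which is more than the vehicle itself requires. They suggest that pseudo-measurements drawn from the rotation constraint can restore the minimal conditions. Cross products serve this purpose when two complete vectors are measured [9], but not for partial measurements, where strong excitation requirements remain the drawback of embeddings [7].

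In this paper, we show that one pseudo-measurement closes the gap for all outputs that are linear in the embedded state. The standing hypotheses are a bias-free IMU, constant nonzero gravity and bounded coefficients (Assumption 1).

1. An explicit Gramian condition is necessary for any exponentially convergent estimator with finite noise gain. It is also sufficient for global exponential stability of a Lipschitz observer with no switching, search or tuning threshold (Theorem 1).
2. For the outputs of [1], this condition coincides with uniform observability of the linearization (Proposition 1).
3. For bounded motions, a slow auxiliary filter extends the design to sensors that are linear once the tilt is known (Theorem 2). With arbitrary Lipschitz sensors, observability on bounded sets is decided by translation and yaw alone (Theorem 3).

Several ingredients are borrowed. Translation and yaw are the familiar ambiguities of visual-inertial navigation [12]. For linear systems with real spectrum, uniform observability reduces to excitation on eigenspaces [11] (see also [5]), which is the linear form of our long-window argument. The convex hull of $\mathrm{SO}(3)$ is a standard relaxation in static estimation [13], [14], and our gain has the structure of Zhang's adaptive observer [15]. To our knowledge, it is new that gravity makes this relaxation lossless for all the outputs considered.

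## II. Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm on the time window under discussion. The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the matrix $[\omega]_\times$ represents the cross product with $\omega$, and $\mathrm{vec}$ stacks columns. We set

$$\Pi:=\mathrm{diag}(1,1,0),\qquad J:=[e_3]_\times,\qquad \mathcal Y:=\{\alpha\Pi+\beta J:\alpha,\beta\in\mathbb R\}.$$

A *yaw rotation* is a matrix $Y\in\mathrm{SO}(3)$ with $Ye_3=e_3$. Equivalently, $Y-I=\alpha\Pi+\beta J$ with $(\alpha+1)^2+\beta^2=1$. The convex hull of $\mathrm{SO}(3)$ is $\mathcal K$, and $\pi$ is the nearest-point projection onto $\mathcal K$. The letter $c$ denotes a positive constant that may change from line to line.

## III. Problem Formulation

### A. Kinematic Model

The position $p$, velocity $v$ and attitude $R\in\mathrm{SO}(3)$ satisfy

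$$\dot p=v,\qquad \dot v=g+Ra,\qquad \dot R=R[\omega]_\times, \tag{1}$$

where the IMU provides $\omega$ and $a$, and $g=g_0e_3$ with $g_0>0$. In the variables $\xi_p:=R^\top p$, $\xi_v:=R^\top v$ and $Q:=R^\top$,

$$\dot\xi_p=-[\omega]_\times\xi_p+\xi_v,\qquad \dot\xi_v=-[\omega]_\times\xi_v+g_0Qe_3+a,\qquad \dot Q=-[\omega]_\times Q. \tag{2}$$

With $Q$ free in $\mathbb R^{3\times3}$, this is the linear system underlying [1]. We call it the *15-state model*.

More generally, let $q:=\mathrm{vec}\,Q$, let $\xi\in\mathbb R^n$ collect the other unknowns, and let $x:=(\xi,q)$ satisfy

$$\dot x=A(t)x+u(t),\qquad y=C(t)x,\qquad A=\begin{bmatrix}A_1&A_2\\0&A_3\end{bmatrix},\quad C=\begin{bmatrix}C_1&C_2\end{bmatrix}, \tag{3}$$

with $A_3=-I_3\otimes[\omega]_\times$ and with $u$ acting on $\xi$ only.

**Assumption 1.**

(i) $A$, $C$ and $u$ are known and piecewise continuous, and $A$ and $C$ are bounded.

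(ii) The state $\xi$ contains either $\xi_v$, with its equation in (2), or $v$, with the equation $\dot v=g+Q^\top a$. In the second case the true velocity is bounded.

(iii) The transition matrix of $A$ satisfies $\|\Phi(t,s)\|\le c(1+|t-s|)^j$ for some $c,j$ and all $t,s\ge0$. □

Item (iii) holds for kinematic states and constant parameters. It is used only to prove necessity. When their coefficients are bounded, the following configurations are covered.

- **Body-frame coordinates.** The four output types of [1] (landmarks or known directions, GPS position with a lever arm, and velocity in either frame) all have the form
$$y_i=[\,\xi_p\ \ \xi_v\ \ Q\,]\,\vartheta_i(t),\qquad \vartheta_i(t)\in\mathbb R^5. \tag{4}$$
Any body-axis component of (4) is allowed. So is the bearing $b_i$ of a known landmark $\ell_i$, written as $0=(I-b_ib_i^\top)(Q\ell_i-\xi_p)$.
- **Inertial-frame coordinates.** With $\xi=(p,v)$, complete body-frame vectors can be combined with altitude, single GPS components and bearings from ground stations. The position need not be bounded.
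- **Additional unknowns.** Landmark positions, wind, lever arms or magnetometer offsets may be appended to $\xi$, provided the outputs remain linear.

### B. Objective

A *trajectory* is a solution of (3) whose attitude part lies in $\mathrm{SO}(3)$. The true trajectory is $x$, and its *tilt* is $\gamma:=Qe_3$. A *level copy* of $x$ is a trajectory with the same tilt. It differs from $x$ by a yaw rotation and by the initial value of $\xi$.

**Definition 1.** A *robust exponential estimator* is a causal map from a starting time $t_0$, a guess $\hat x_0$ and an output record to an estimate $\hat x$, with the following property. There are $c,\lambda>0$ such that, for every level copy $x'$ and every locally square-integrable $\nu$, the record $Cx'+\nu$ yields

$$|\hat x(t)-x'(t)|^2\le ce^{-\lambda(t-t_0)}|\hat x_0-x'(t_0)|^2+c\int_{t_0}^t|\nu|^2ds,\qquad t\ge t_0\ge0. \tag{5}$$

□

Such an estimator may be discontinuous or infinite-dimensional, and it may even know the true tilt. Our objective is one simple observer that works whenever one of them does. Necessity is always understood for the output equations as written in (3). In particular, a bearing is used as a line, without its sign.

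## IV. Main Result

We first explain the role of gravity. We then present the observer, design its gain and establish the exact convergence condition.

### A. Motivation

Call a solution $e$ of $\dot e=Ae$ a *free error*. Its attitude part equals $R(t)^\top D$ for a constant matrix $D$. The sum $x+e$ is a trajectory exactly when $I+D\in\mathrm{SO}(3)$.

Gravity feeds the attitude error into the velocity error. In [1], this coupling is the obstacle that motivates the embedding. It also carries information, because an error that misplaces the vertical must grow.

**Lemma 1.** Under Assumption 1, there is $c_1$ such that every free error on every window $[t,t+T]$ satisfies

$$\min\{|De_3|,|D^\top e_3|\}\le c_1\frac mT,\qquad m:=\max_{[t,t+T]}|e|.$$

With body-frame velocity, $|De_3|\le 2m/(g_0T)$. □

**Proof:** See Appendix A. ∎

Among all matrices, the constraint $De_3=0$ leaves six degrees of freedom. If $I+D\in\mathcal K$, it leaves only two.

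**Lemma 2.** Let $D\in\mathbb R^{3\times3}$ and $r:=\mathrm{dist}(I+D,\mathcal K)$. Then

$$\mathrm{dist}(D,\mathcal Y)\le r+5\sqrt{(|De_3|+r)\,|D|}.$$

The same bound holds with $D^\top e_3$ in place of $De_3$. □

**Proof:** See Appendix B. ∎

Over long windows, the relaxation therefore replaces the circle of yaw rotations by a disk. This loses nothing: a line in the plane of the disk through the true attitude either meets the circle again or is tangent to it. In the first case, an invisible direction produces a second physical solution. In the second, it makes the linearization unobservable.

### B. Nonlinear Observer Design

Let $\hat x=(\hat\xi,\mathrm{vec}\,\hat Q)\in\mathbb R^{n+9}$ and $E:=[\,0\ \ I_9\,]$. We propose the observer

$$\dot{\hat x}=A\hat x+u+P\big(C^\top(y-C\hat x)-\kappa E^\top\zeta\big),\qquad \zeta:=\mathrm{vec}\big(\hat Q-\pi(\hat Q)\big), \tag{6}$$

with $\kappa>0$. The last term treats $\pi(\hat Q)$ as a measurement of $Q$.

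The projection costs one $3\times3$ singular value decomposition. Write $\hat Q=U\,\mathrm{diag}(\sigma)W^\top$ with $U,W\in\mathrm{SO}(3)$ and $\sigma_1\ge\sigma_2\ge|\sigma_3|$. Then $\pi(\hat Q)=U\,\mathrm{diag}(\sigma')W^\top$, where $\sigma'$ is the projection of $\sigma$ onto the tetrahedron with vertices

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

Indeed, $\pi$ commutes with left and right multiplication by rotations, so it maps diagonal matrices to diagonal matrices. The diagonal members of $\mathcal K$ form this tetrahedron [16].

The attitude estimate is $\hat R:=WU^\top$, a rotation nearest to $\hat Q^\top$. It satisfies $|\hat R-R|\le2|\hat Q-Q|$. Since $\hat Q$ is not confined to $\mathrm{SO}(3)$, there is no topological obstruction to global convergence.

### C. Error Dynamics and Gain Design

The Riccati equation of $(A,C)$ is unsuitable, because this pair may be unobservable. We use a Riccati equation for $\xi$ alone, together with a sensitivity matrix as in [15]. Choose $k>0$, $V\succ0$, $S(t_0)\succ0$ and any $\Upsilon(t_0)\in\mathbb R^{n\times9}$, and set

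$$\begin{aligned}\dot S&=A_1S+SA_1^\top-SC_1^\top C_1S+V,\qquad K:=SC_1^\top,\\ \dot\Upsilon&=(A_1-KC_1)\Upsilon-\Upsilon A_3+A_2-KC_2,\\ P&:=\begin{bmatrix}S+k\Upsilon\Upsilon^\top&k\Upsilon\\k\Upsilon^\top&kI_9\end{bmatrix}.\end{aligned} \tag{7}$$

With exact data, the error $\tilde x:=\hat x-x$ obeys

$$\dot{\tilde x}=A\tilde x-P\big(C^\top C\tilde x+\kappa E^\top\zeta\big). \tag{8}$$

**Lemma 3.** Let $A$ and $C$ be bounded, with the block form in (3) and $A_3$ skew-symmetric. Suppose that $(A_1,C_1)$ is uniformly observable. Then $S$, $S^{-1}$ and $\Upsilon$ are bounded, with ultimate bounds independent of their initial values. Along (8), the function $L:=\tilde x^\top P^{-1}\tilde x$ satisfies

$$\dot L\le-|C\tilde x|^2-2\kappa|\zeta|^2. \tag{9}$$

□

**Proof:** See Appendix C. ∎

In particular, the gain and the error stay bounded even when the yaw is not excited.

### D. Uniform Observability and Global Exponential Stability

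**Definition 2.** For a subspace $\mathcal D\subset\mathbb R^{3\times3}$, condition $\mathrm O(\mathcal D)$ holds if there are $\delta,\mu>0$ such that

$$\int_t^{t+\delta}|Ce|^2ds\ge\mu|e(t)|^2 \tag{10}$$

for all $t\ge0$ and all free errors with $D\in\mathcal D$. □

Condition $\mathrm O(\mathbb R^{3\times3})$ is the hypothesis of [1]. Condition $\mathrm O(\mathfrak{so}(3))$ is uniform observability of the linearization along $x$. Condition $\mathrm O(\mathcal Y)$ is a lower bound on a Gramian of size $n+2$.

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) A robust exponential estimator exists.

(b) The nonlinear system is uniformly observable along $x$: there are $\delta,\mu>0$ such that (10) holds for $e=x'-x$, for all $t$ and all trajectories $x'$.

(c) Condition $\mathrm O(\mathcal Y)$ holds.

(d) For every choice of $k,\kappa,V,S(t_0),\Upsilon(t_0)$ as above, the observer (6)–(7) is a robust exponential estimator.

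Moreover, when these hold, each choice of gains admits $\varepsilon_0,c,\lambda>0$ with the following property. Run the observer with data $\bar A,\bar C,\bar u,\bar y$, where $\bar A$ has the block form in (3), $\bar A_3$ is skew-symmetric, and $\|\bar A-A\|,\|\bar C-C\|\le\varepsilon_0$. Put $w:=\dot x-\bar Ax-\bar u$ and $\nu:=\bar y-\bar Cx$. Then, for every initial estimate and all $t\ge t_0\ge0$,

$$|\tilde x(t)|^2\le ce^{-\lambda(t-t_0)}|\tilde x(t_0)|^2+c\int_{t_0}^te^{-\lambda(t-s)}\big(|w|^2+|\nu|^2\big)ds. \tag{11}$$

□

**Proof:** See Appendix D. ∎

Estimate (11) covers small gyroscope errors. It also covers the small errors that enter $C$ when GPS readings or bearings are used as coefficients.

For the 15-state model, the velocity drops out of the test.

**Proposition 1.** Consider the 15-state model under Assumption 1. Condition $\mathrm O(\mathcal D)$ holds if and only if there are $\delta,\mu>0$ such that

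$$\int_t^{t+\delta}\big|C\,\mathrm{vec}\big(R^\top[\,d\ \ 0\ \ D\,]\big)\big|^2ds\ge\mu\big(|d|^2+|D|^2\big) \tag{12}$$

for all $t\ge0$, all $d\in\mathbb R^3$ and all $D\in\mathcal D$ with $De_3=0$. If every output has the form (4), then $\mathrm O(\mathcal Y)$ and $\mathrm O(\mathfrak{so}(3))$ are equivalent. □

**Proof:** See Appendix E. The first assertion is also an instance of the criterion in [11]. ∎

| Property | Parameters to be excited in (12) | Size |
|---|---|---|
| Observable linearization | translation, yaw | $4\times4$ |
| Global estimation, by any robust exponential estimator or by (6) | translation, yaw, horizontal scale | $5\times5$ |
| Observable embedding, as required in [1] | translation, two free columns of $D$ | $9\times9$ |

*Table I. Exact excitation conditions for the 15-state model.*

### E. Other Sensors and IMU Biases

In body-frame coordinates, an altimeter reads $e_3^\top p=\gamma^\top\xi_p$, which is not linear in $x$. Like vertical speed and range to flat ground, it has the form

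$$y=C(t,\gamma)\,x. \tag{13}$$

We evaluate $C$ at an estimate $\hat\gamma$ produced by a slow velocity-aided filter of the type used in [19]:

$$\begin{aligned}\dot z&=-[\omega]_\times z+g_0\hat\gamma+a+2\varepsilon\big(\mathrm{sat}(\hat\xi_v)-z\big),\\ \dot{\hat\gamma}&=-[\omega]_\times\hat\gamma+\frac{\varepsilon^2}{g_0}\big(\mathrm{sat}(\hat\xi_v)-z\big).\end{aligned} \tag{14}$$

Here $\mathrm{sat}$ is the projection onto the ball of radius $v_{\max}$, a known bound on $|v|$.

**Theorem 2.** Let $x$ be bounded. Let $C(t,\cdot)$ be bounded and Lipschitz on $\mathbb R^3$, uniformly in $t$, and piecewise continuous in $t$. Suppose that Assumption 1 holds with body-frame velocity and output matrix $C(t,\gamma(t))$.

Then $\mathrm O(\mathcal Y)$ for this matrix is necessary for a robust exponential estimator. If it holds, then for every choice of gains there is $\varepsilon^\star>0$ such that, for $0<\varepsilon<\varepsilon^\star$, the observer (6), (7), (14) run with $C(t,\hat\gamma)$ satisfies $|\tilde x(t)|=O(e^{-\varepsilon t/4})$ from every initial condition. □

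**Proof:** See Appendix F. ∎

The reduction of observability does not depend on linearity. A *rigid copy* of $(p,v,R)$ is a trajectory $(Yp+\tau,Yv,YR)$, where $Y$ is a constant yaw rotation and $\tau\in\mathbb R^3$. In the 15-state model, its distance to $x$ is constant in time.

**Theorem 3.** Consider (2) with $x$ bounded and output $h(t,x)$. Let $h$ be measurable in $t$ and Lipschitz in $x$ on bounded sets, uniformly in $t$. Suppose that for each $\rho>0$ there are $\delta,\mu>0$ such that

$$\int_t^{t+\delta}|h(s,x')-h(s,x)|^2ds\ge\mu|x'(t)-x(t)|^2 \tag{15}$$

for all $t$ and all rigid copies $x'$ within distance $\rho$ of $x$. Then, for each $\rho>0$, inequality (15) holds with other constants $\delta,\mu$ for all trajectories that stay within distance $\rho$ of $x$ on $[t,t+\delta]$. □

**Proof:** See Appendix E. ∎

Bias estimation with almost global guarantees is listed as open for the $\mathrm{SE}_5(3)$ framework in [10]. We do not settle it for large biases. For small ones, (11) lets our observer initialize a local filter, in the spirit of [17].

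**Corollary 1.** Consider the 15-state model under Assumption 1 and $\mathrm O(\mathcal Y)$, with $x$ bounded. Let the IMU have an unknown constant bias $b\in\mathbb R^6$. Suppose that a filter for $(x,b)$ is given which, started with an error of at most $\rho$, multiplies that error by at most $c_0e^{-\lambda_0s}$ after time $s$. Assume that $\rho,c_0,\lambda_0>0$ are uniform over starting times and small $b$.

Then there are $b^\star>0$ and a restart rule based on (6) under which this filter converges exponentially from every initial estimate whenever $|b|\le b^\star$. □

**Proof:** See Appendix G. ∎

## V. Examples

The following examples are exact calculations.

**GPS-aided INS.** Let the only output be a bounded antenna position $\eta(t)$. The integrand of (12) is $|D\eta-d|^2$. Subtracting the window mean $\bar\eta$ shows that $\mathrm O(\mathcal Y)$ holds exactly when, for some $\delta$,

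$$\inf_{t\ge0}\int_t^{t+\delta}|\Pi(\eta-\bar\eta)|^2ds>0.$$

Shuttling along a horizontal line is therefore enough, in agreement with the specialized design of [6]. The embedding alone is then unobservable: for motion along $e_1$, the matrix $D=e_1e_2^\top$ is invisible.

**Monocular-aided INS.** A camera at rest provides two equations per landmark. By Table I, the embedding alone needs at least five landmarks, and two landmarks never satisfy $\mathrm O(\mathcal Y)$.

Three landmarks suffice for (6). Take $p=0$, $R=I$ and the landmarks $e_1$, $e_2$, $2e_1+e_3$. A triple $(d,\alpha,\beta)$ is invisible when each vector $(\alpha\Pi+\beta J)\ell_i-d$ is parallel to $\ell_i$. The first two landmarks force $d=(-\beta,\beta,0)$. The third then requires $(2\alpha+\beta,\beta,0)$ to be parallel to $(2,0,1)$, so $\alpha=\beta=0$. Full rank is the nonvanishing of a polynomial, so the conclusion holds for three landmarks in general position.

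**Failure without gravity.** Let $g=0$, $a=0$, $\omega=0$, $p=0$ and $R=I$. Measure $\xi_p$ and the traceless part of $Q$. The latter amounts to eight single-axis readings of known directions. For a rotation $Q'$ of angle $\theta$,

$$\big|Q'-\tfrac13(\mathrm{tr}\,Q')I\big|^2=\tfrac13(2-2\cos\theta)(4+2\cos\theta)\ge\tfrac13|Q'-I|^2,$$

so property (b) holds. However, $y=0$ and $0\in\mathcal K$, so $\hat x=0$ is a spurious equilibrium of (6).

The same happens under gravity if an unknown accelerometer bias is appended to $\xi$, since a bias estimate equal to $a$ cancels the input. Thus neither gravity nor the absence of bias can simply be dropped from Theorem 1.

## VI. Conclusion

With a bias-free IMU and constant nonzero gravity, the extra observability demanded by the $\mathrm{SE}_5(3)$ embedding can be removed for all the linear outputs of Assumption 1. Gravity confines the undetected attitude errors to a face of the convex hull of $\mathrm{SO}(3)$. That face is a disk, which is no harder to observe than its boundary. One projection then gives a global observer under a condition that every robust exponential estimator needs.

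For range sensors, we have reduced the observability question but have not given a convex observer. Large IMU biases and the optimization of convergence rates are also outside our results.

## Appendix

### A. Proof of Lemma 1

Let $e_v$ be the velocity part of $e$. With body-frame velocity, $\frac d{dt}(Re_v)=g_0De_3$. Integration over the window gives $g_0T|De_3|\le2m$.

With inertial-frame velocity, $\dot e_v=D^\top Ra=D^\top(\dot v-g)$. Since $|D|\le m$,

$$g_0T|D^\top e_3|\le\big(2+|v(t+T)-v(t)|\big)m.$$

The constant is the same for all level copies, because their velocity increments are rotations of those of $x$. ∎

### B. Proof of Lemma 2

Suppose first that $r=0$. By Rodrigues' formula, every element of $\mathrm{SO}(3)-I$ has the form

$$D=[\varphi]_\times+\Sigma-(\mathrm{tr}\,\Sigma)I,\qquad\Sigma=\Sigma^\top\succeq0.$$

Such matrices form a convex set, so this representation holds on $\mathcal K-I$.

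Put $\epsilon:=|De_3|$ and $\sigma:=\sqrt{\epsilon|D|}\ge\epsilon$. Then

$$\Sigma_{11}+\Sigma_{22}=-D_{33}\le\epsilon,\qquad\Sigma_{33}\le\mathrm{tr}\,\Sigma=-\tfrac12\mathrm{tr}\,D\le|D|.$$

Let $\Sigma':=\Sigma-\Sigma_{33}e_3e_3^\top$. Since $\Sigma_{ij}^2\le\Sigma_{ii}\Sigma_{jj}$, we have $|\Sigma'|^2\le\epsilon^2+2\epsilon|D|\le3\sigma^2$. The symmetric matrix $F:=\Sigma'-(\mathrm{tr}\,\Sigma')I$ therefore satisfies $|F|^2=|\Sigma'|^2+(\mathrm{tr}\,\Sigma')^2\le4\sigma^2$. Moreover,

$$D=(\varphi_3J-\Sigma_{33}\Pi)+[\Pi\varphi]_\times+F.$$

The first term lies in $\mathcal Y$ and annihilates $e_3$. Applying the identity to $e_3$ gives $|\Pi\varphi|\le\epsilon+|F|\le3\sigma$. Hence

$$\mathrm{dist}(D,\mathcal Y)^2\le2|\Pi\varphi|^2+|F|^2\le22\sigma^2\le(5\sigma)^2.$$

In general, apply this to $D':=\pi(I+D)-I$. We have $|D-D'|=r$ and $|D'e_3|\le|De_3|+r$. Also $|D'|\le|D|$, because $\pi$ is nonexpansive and fixes $I$. This proves the bound.

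The second version follows because $\mathcal K$ and $\mathcal Y$ are invariant under transposition. ∎

### C. Proof of Lemma 3

We use the classical Kalman–Bucy bounds; see [18]. If $A_1,C_1$ are bounded and uniformly observable and $V\succ0$, then $s_1I\preceq S(t)\preceq s_2I$ after a fixed delay. The delay and $s_1,s_2>0$ depend only on $V$, the coefficient bounds and the observability constants. Before that delay, Grönwall's inequality bounds $S$ and $S^{-1}$ in terms of their initial values.

Along $\dot\chi=(A_1-KC_1)\chi$,

$$\frac d{dt}\,\chi^\top S^{-1}\chi=-|C_1\chi|^2-\chi^\top S^{-1}VS^{-1}\chi. \tag{16}$$

Thus $A_1-KC_1$ is uniformly exponentially stable. Let $\Theta$ be the orthogonal transition matrix of $A_3$. Then

$$\frac d{dt}(\Upsilon\Theta)=(A_1-KC_1)\Upsilon\Theta+(A_2-KC_2)\Theta,$$

which gives the bounds on $\Upsilon$.

Let $\chi:=\tilde\xi-\Upsilon\tilde q$ and $H:=C_1\Upsilon+C_2$. From (7),

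$$L=\chi^\top S^{-1}\chi+\frac{|\tilde q|^2}k,\qquad C\tilde x=C_1\chi+H\tilde q.$$

In particular, $P$ and $P^{-1}$ are bounded. Substituting (7) into (8) gives

$$\dot\chi=(A_1-KC_1)\chi,\qquad\dot{\tilde q}=A_3\tilde q-kH^\top C\tilde x-k\kappa\zeta.$$

Since $Q\in\mathcal K$, the projection inequality yields $\tilde q^\top\zeta\ge|\zeta|^2$. With (16) and the skew-symmetry of $A_3$,

$$\dot L\le-|C_1\chi|^2-2(H\tilde q)^\top C\tilde x-2\kappa|\zeta|^2=-|C\tilde x|^2-|H\tilde q|^2-2\kappa|\zeta|^2.$$

This implies (9). ∎

### D. Proof of Theorem 1

*Step 1: (a) implies (c), and (b) implies (c).* Assume (a). Run the estimator from time $t$ with the guess $x(t)$ and the record $Cx$. By (5), it returns $\hat x=x$.

Let $x'$ be a level copy and $e:=x'-x$. The same record equals $Cx'+\nu$ with $\nu=-Ce$. Hence, for every $\delta>0$,

$$|e(t+\delta)|^2\le ce^{-\lambda\delta}|e(t)|^2+c\int_t^{t+\delta}|Ce|^2ds.$$

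Assumption 1(iii) gives $|e(t)|\le c(1+\delta)^j|e(t+\delta)|$. For $\delta$ large, the first term on the right can therefore be absorbed. We obtain (10) for all errors of level copies. Under (b), this conclusion is immediate.

A free error with $D=\alpha\Pi+\beta J$ is determined by $(e_\xi(t),\alpha,\beta)\in\mathbb R^{n+2}$. Level copies correspond to arbitrary $e_\xi(t)$ and $(\alpha+1)^2+\beta^2=1$. If $\alpha\ne0$, multiplication by $-2\alpha/(\alpha^2+\beta^2)$ brings any triple onto this set. Both sides of (10) are quadratic forms, so (10) holds whenever $\alpha\ne0$. It extends to $\alpha=0$ by continuity, which proves (c).

*Step 2: observability of the relaxation.* Assume (c). We claim that there are $T,c>0$ such that every free error on every window $[t,t+T]$ satisfies

$$m\le c\big(\|Ce\|_2+r\big),\qquad m:=\max_{[t,t+T]}|e|,\quad r:=\mathrm{dist}(I+D,\mathcal K). \tag{17}$$

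Let $T\ge\delta$ and $\Delta:=\mathrm{dist}(D,\mathcal Y)$. Choose a subinterval $[s,s+\delta]$ on which $|e|$ attains $m$. Let $e^0$ be the free error that has the same $\xi$-part as $e$ at time $s$, and whose matrix is the orthogonal projection of $D$ onto $\mathcal Y$.

Since $A$ is bounded, $|e-e^0|\le c\Delta$ on this subinterval, and $m\le c(|e^0(s)|+\Delta)$. Applying (10) to $e^0$ gives

$$m\le c_2\big(\|Ce\|_2+\Delta\big),$$

where $c_2$ does not depend on $T$. Lemmas 1 and 2, with $|D|\le m$, give

$$\Delta\le r+5m\sqrt{c_1/T}+5\sqrt{rm}.$$

Fix $T$ so that $5c_2\sqrt{c_1/T}\le\frac14$, and use $5c_2\sqrt{rm}\le\frac m4+25c_2^2r$. This proves (17).

Differences of trajectories have $r=0$, so (b) follows.

*Step 3: contraction.* Taking $D=0$ in (c) shows that $(A_1,C_1)$ is uniformly observable. On windows of length $\delta$, its Gramian changes by $O(\varepsilon_0)$ when the data are perturbed. For small $\varepsilon_0$, Lemma 3 thus applies to the barred data, with uniform bounds.

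Let $\tilde x$ solve (8) with $\bar A,\bar C$, and set

$$N^2:=\int_t^{t+T}\big(|\bar C\tilde x|^2+|\zeta|^2\big)ds.$$

By (9), $L(t)-L(t+T)\ge\min\{1,2\kappa\}N^2$.

Let $e$ be the free error of the unperturbed system with $e(t)=\tilde x(t)$. Variation of constants gives

$$\max_{[t,t+T]}|\tilde x-e|\le c\big(N+\varepsilon_0|\tilde x(t)|\big). \tag{18}$$

Thus $\|Ce\|_2$ obeys a bound of the same form. So does $r$, because at each time $s$ in the window

$$r=\mathrm{dist}\big(Q(s)+R(s)^\top D,\mathcal K\big)\le|\zeta(s)|+|\tilde x(s)-e(s)|,$$

and we may average over $s$.

Now (17) gives $|\tilde x(t)|\le c(N+\varepsilon_0|\tilde x(t)|)$. After decreasing $\varepsilon_0$, we get $|\tilde x(t)|\le cN$. Since $L$ is equivalent to $|\tilde x|^2$, there is $\theta\in(0,1)$ with

$$\sqrt{L(t+T)}\le\theta\sqrt{L(t)}.$$

*Step 4: disturbances.* The actual error solves the equation of Step 3 with the added term $f:=P\bar C^\top\nu-w$. That equation is globally Lipschitz in $\tilde x$, because $\pi$ is nonexpansive. Comparison with the undisturbed solution gives

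$$\sqrt{L(t+T)}\le\theta\sqrt{L(t)}+c\|f\|_2,\qquad\text{hence}\qquad L(t+T)\le\theta L(t)+\frac{c^2}{1-\theta}\|f\|_2^2.$$

Inside the window, the same comparison gives $L(s)\le2L(t)+c\int_t^s|f|^2$. Iteration proves (11).

The constants are uniform when $(S(t_0),\Upsilon(t_0))$ ranges over a compact set with $S(t_0)\succ0$. They depend on the true trajectory only through $c_1$ and condition $\mathrm O(\mathcal Y)$. Both are shared by all level copies, by Appendix A and the identity $Y\mathcal Y=\mathcal Y$ for yaw rotations. Hence (d) holds, and (d) implies (a). ∎

### E. Proofs of Proposition 1 and Theorem 3

In the 15-state model, the free errors are

$$e(s)=\mathrm{vec}\big(R(s)^\top[\,d(s)\ \ \dot d(s)\ \ D\,]\big),\qquad\ddot d=g_0De_3.$$

Those with constant $d$ and $De_3=0$ have constant norm. Thus $\mathrm O(\mathcal D)$ implies (12).

For a general free error, take a window of length $T\ge\delta$. Let $s_0$ be a point where $|e|$ attains its maximum $m$, and let $\mathcal I$ be a subinterval of length $\delta$ containing $s_0$. Since $d$ is a polynomial of degree at most two, Markov's inequality gives $|\dot d|\le8m/T$. For any matrix $D_0$, the function $e^0:=\mathrm{vec}(R^\top[\,d(s_0)\ \ 0\ \ D_0\,])$ therefore has constant norm and satisfies

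$$|e-e^0|\le8(1+\delta)\frac mT+|D-D_0|\quad\text{on }\mathcal I. \tag{19}$$

*Proposition 1.* Assume (12). Let $D_0$ be the orthogonal projection of $D\in\mathcal D$ onto $\{D'\in\mathcal D:D'e_3=0\}$. By linear algebra and Lemma 1, $|D-D_0|\le c|De_3|\le cm/T$. Applying (12) to $e^0$ and using (19),

$$\sqrt\mu\,(1-c/T)\,m\le\|Ce\|_2+cm/T.$$

For $T$ large, this gives $\mathrm O(\mathcal D)$.

For outputs (4), the integrand of (12) is $\sum_i|[\,d\ \ 0\ \ D\,]\vartheta_i|^2$. It is invariant under $(d,D)\mapsto(Yd,YD)$, and a suitable yaw rotation $Y$ maps any $D\in\mathcal Y$ to a multiple of $J$. These multiples are exactly the skew-symmetric matrices that annihilate $e_3$. The two conditions therefore coincide.

*Theorem 3.* Let $e=x'-x$ with $m\le\rho$, and take $\delta,\mu$ from the hypothesis for radius $2\rho$. Here $I+D$ is a rotation. Let $G$ be a rotation of least angle with $Ge_3=(I+D)e_3$. Then $Y:=G^\top(I+D)$ is a yaw rotation, and

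$$|I+D-Y|=|G-I|=\sqrt2\,|De_3|\le cm/T.$$

The last step uses $g_0T|De_3|\le2m$, which follows from (2) alone.

With $D_0:=Y-I$, the function $x'':=x+e^0$ is a rigid copy. By (19), $|x'-x''|\le cm/T$ on $\mathcal I$. For $T$ large, it follows that $m/2\le|e^0|\le2\rho$. The hypothesis and the Lipschitz property give

$$\tfrac12\sqrt\mu\,m\le\|h(\cdot,x')-h(\cdot,x)\|_2+cm/T.$$

A sufficiently large $T$ absorbs the last term. ∎

### F. Proof of Theorem 2

All level copies share the output matrix $C(t,\gamma(t))$, so necessity follows from Step 1 of Appendix D.

For sufficiency, note first that solutions exist for all time. The output matrix is bounded, so $P$ is bounded on finite intervals, and the remaining equations have linear growth.

Define $\tilde\gamma:=\hat\gamma-\gamma$ and

$$Z:=R(z-\xi_v),\qquad\Gamma:=g_0R\tilde\gamma,\qquad f:=R\big(\mathrm{sat}(\hat\xi_v)-\xi_v\big).$$

Then $|f|\le\min\{2v_{\max},|\tilde x|\}$, and (14) becomes

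$$\dot Z=\Gamma+2\varepsilon(f-Z),\qquad\dot\Gamma=\varepsilon^2(f-Z).$$

The impulse response from $f$ to $\Gamma$ is $\varepsilon^2(1-\varepsilon t)e^{-\varepsilon t}$, whose modulus is at most $\varepsilon^2e^{-\varepsilon t/2}$. Writing $M$ for constants that may depend on the solution,

$$|\tilde\gamma(t)|\le Me^{-\varepsilon t/2}+\frac{\varepsilon^2}{g_0}\int_{t_0}^te^{-\varepsilon(t-s)/2}|f|\,ds. \tag{20}$$

In particular, $\limsup|\tilde\gamma|\le4\varepsilon v_{\max}/g_0$.

For small $\varepsilon$, the matrix $\bar C:=C(t,\hat\gamma)$ is thus eventually as close as required to $C(t,\gamma)$. By Lemma 3, $(S,\Upsilon)$ then enters a compact set, with $S\succ0$, that is independent of $\varepsilon$ and of the initial condition. From some time $t_1$ on, (11) therefore holds with $c,\lambda$ independent of $\varepsilon$. Here $w=0$, and $|\nu|\le c|\tilde\gamma|$ because $x$ is bounded.

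Let $[\phi]_\tau:=\sup_{t_1\le t\le\tau}e^{\varepsilon t/4}|\phi(t)|$. For $\varepsilon\le\lambda$, estimates (11) and (20) give

$$[\tilde x]_\tau\le M+c_3[\tilde\gamma]_\tau,\qquad[\tilde\gamma]_\tau\le M+\frac{4\varepsilon}{g_0}[\tilde x]_\tau,$$

with $c_3$ independent of $\varepsilon$ and $M$ independent of $\tau$. If $4c_3\varepsilon<g_0$, both quantities remain bounded as $\tau\to\infty$. ∎

### G. Proof of Corollary 1

Run (6) with the biased IMU. Since $x$ is bounded, (11) gives $\limsup|\tilde x|\le c|b|$ for small $b$. Let $\bar x$ be $\hat x$ with $\hat Q$ replaced by $\hat R^\top$. For $b^\star$ small, the pair $(\bar x,0)$ eventually stays within $\rho/4$ of $(x,b)$.

Choose $T_1$ with $c_0e^{-\lambda_0T_1}\le1/4$, and restart the local filter every $T_1$ time units. Restart it from its own estimate if that estimate exists and lies within $\rho/2$ of $(\bar x,0)$. Otherwise, restart it from $(\bar x,0)$.

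Eventually every restart has error at most $3\rho/4$. One period later the error is at most $3\rho/16$, so the estimate lies within $7\rho/16<\rho/2$ of $(\bar x,0)$ and is retained. From then on, the error decreases by a factor of at least four per period. ∎
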